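\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\MWHVC}{\textsc{mwhvc}}
\newcommand{\Bl}{\mathcal{B}}
\DeclareMathOperator{\deal}{deal}
\DeclareMathOperator{\nxt}{next}

\title{Approximating Bounded-Frequency Set Cover in Logarithmic Space\\ and Positive Linear Programs in Log-Squared Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all constants $f$ and $\eps>0$, we give a deterministic logarithmic-space algorithm that finds an $(f+\eps)$-approximate minimum weight vertex cover in a hypergraph of rank $f$. This is weighted set cover in which each element lies in at most $f$ sets. To our knowledge, the best ratio previously published for logarithmic space is a small power of the number of vertices. For constant $f$ and $\eps$ and polynomially bounded integer weights, we also solve the LP relaxation within a factor $1+\eps$ in logarithmic space. With no bound on the rank, we solve packing and covering LPs of size $N$ with polynomially bounded integer coefficients within any constant factor $1+\eps$ in space $O(\log^2N)$. Known parallel algorithms give $O(\log^3N)$.

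These results follow from a simulation of distributed algorithms in which each node broadcasts a positive number, hears a weighted sum of its neighbors' numbers, and updates its own by a Lipschitz rule. If the number of rounds, the Lipschitz constant, the change factor per round and the inverse of the tolerated noise are polylogarithmic, then a round costs only $O(\log\log N)$ bits of space.
\end{abstract}

\section{Introduction}
An instance of Minimum Weight Hypergraph Vertex Cover (\MWHVC) is a hypergraph $G=(V,E)$ with positive vertex weights. One seeks a lightest set of vertices that meets every hyperedge. The \emph{rank} $f$ is the size of a largest hyperedge. The problem is also called weighted $f$-Hitting Set, and it is Weighted Set Cover with frequencies at most $f$. The primal-dual method achieves ratio $f$ in polynomial time. For constant $f\ge2$, no smaller constant is achievable if the Unique Games Conjecture holds and $\mathrm{P}\neq\mathrm{NP}$~\cite{KR08}.

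We ask how much memory such an approximation needs. The algorithm is deterministic, its input is read-only, its output is write-only, and we count the bits of its work space. Let $N$ bound the size of the instance. With $O(\log N)$ bits, an algorithm can name a constant number of vertices, but it cannot store a partial cover or a vector of dual variables.

Approximation in this model was studied systematically by Tantau~\cite{Tan07}. For unweighted hypergraphs of constant rank on $n$ vertices, Biswas, Raman and Saurabh~\cite{BRS20} obtain ratio $O(n^{\gamma})$ in logarithmic space for every constant $\gamma>0$, and ratio $O(\log n)$ in space $O(\log^2n)$. They reach ratio $f$ in logarithmic space when the degrees are also constant. In graphs, Luby's algorithm~\cite{Lub86} gives ratio $2$ in space $O(\log^2n)$. For the related maximum matching problem, Datta, Kulkarni and Mukherjee~\cite{DKM16} give a logspace approximation scheme for planar and bounded-degree graphs.

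The distributed complexity of \MWHVC\ is better understood. Let $\Delta$ be the maximum degree. Following~\cite{KVY94,BCS17}, Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS18,BEKS19} achieve ratio $f+\eps$ in $O(\log\Delta/\log\log\Delta)$ rounds for constant $f$ and $\eps$, which matches the lower bound of~\cite{KMW16}. A recursive simulation spends $\Theta(\log N)$ bits on each round, so their algorithm yields space $O(\log^2N/\log\log N)$.

In this paper we reduce the cost of a round to $O(\log\log N)$ bits. The optimal round bound then turns into logarithmic space. An \emph{edge packing} $\delta$ is a feasible solution of the dual LP, and its value $|\delta|$ is a lower bound on the weight of every cover.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$. Consider a hypergraph of rank $f$ with $|V|+|E|\le N$ and weights in $\{1,\dots,N\}$, and let $\eps\in(0,1]$ satisfy $f/\eps\le(\log N)^{1-\gamma}$. A deterministic algorithm outputs, in space $O(\log N)$, a cover $C$ and an edge packing $\delta$ with $w(C)\le(1+\eps)f|\delta|$. The hidden constant depends only on $\gamma$.
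\end{theorem}

For constant $f$ and $\eps$, rescaling $\eps$ gives ratio $f+\eps$, and the weights may then be arbitrary positive integers written in binary (Appendix~\ref{app:weights}). For example, weighted Feedback Vertex Set in tournaments and weighted Cluster Vertex Deletion have logspace $(3+\eps)$-approximations, since both ask to hit a list of triples. We can also solve the relaxation itself.

\begin{theorem}\label{thm:frac}
Fix $f$ and $\eps>0$. For hypergraphs of rank $f$ with $|V|+|E|\le N$ and weights in $\{1,\dots,N\}$, a fractional cover and an edge packing whose values are within a factor $1+\eps$ of each other can be computed in deterministic space $O(\log N)$.
\end{theorem}

Our third result needs no bound on the rank. Parallel algorithms for packing and covering LPs go back to Luby and Nisan~\cite{LN93}. Those of~\cite{AO15,MRWZ16} use $O(\log^2N)$ iterations for constant $\eps$. This gives space $O(\log^3N)$, the best earlier bound we know.

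\begin{theorem}\label{thm:lp}
Fix $\eps>0$. Consider the programs $\min\{w^{\top}x: Ax\ge d,\ x\ge0\}$ and $\max\{d^{\top}y:A^{\top}y\le w,\ y\ge0\}$. Suppose that $A$ has at most $N$ rows and columns in total, has entries in $\{0,\dots,N\}$ and has no zero row, and that $w$ and $d$ have entries in $\{1,\dots,N\}$. Then feasible solutions whose values are within a factor $1+\eps$ of each other can be computed in deterministic space $O(\log^2N)$.

Consequently, \MWHVC\ of any rank $f$, with $|V|+|E|\le N$ and weights in $\{1,\dots,N\}$, can be approximated within $\min\{(1+\eps)f,\,O(1+\log\Delta)\}$ in this space.
\end{theorem}

The first two algorithms run in polynomial time, with a large exponent. For the third we claim only the space bound. We do not obtain the exact ratio $f$.

\subsection{Tools and techniques}
We start from the primal-dual scheme of~\cite{BEKS18}. Each hyperedge repeatedly adds a \emph{deal} to its dual variable, and multiplies the deal by $\alpha$ unless one of its vertices objects. The scheme and the argument that bounds its rounds are theirs. We modify it only so that it tolerates noise. Our contribution is the simulation, which has two obstacles to overcome.

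The first is that a vertex must estimate a sum over many neighbors. Sampling hyperedges in proportion to their current values does this well, and is the basis of the randomized simulations in~\cite{GU19,KMNT20}. However, a fresh seed for every round costs $\Theta(\log N)$ bits per round, and a reused seed is correlated with the values that it should sample.

We therefore fix no seed. We compute a sequence of \emph{versions} of the whole execution, in which consecutive versions differ in geometrically fewer places. Version $j$ estimates an average by a telescoping sum over the earlier versions, with long expander walks for the cheap early versions and short walks for the expensive late ones. This way of dividing the effort is borrowed from multilevel Monte Carlo~\cite{Gil08}. The estimate is then rounded \emph{lazily}: the previous answer is kept unless it is clearly wrong. Changes thus become rare, and eventually every answer is accurate (Lemma~\ref{lem:eval}).

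The second obstacle is that a recursive call must return to the neighbor it came from, whose name is too long for the stack. As in~\cite{Rei08,RV05}, we keep a single position register and move it reversibly. To make this possible on a network with changing weights, we split each node and each link into copies, in number proportional to the flow through it. A hash function attaches the copies of links to the copies of nodes so that a typical node copy receives only polylogarithmically many. A short index then suffices for the way back. Hash digits are pushed onto and popped from the register in a way that resembles bits-back coding~\cite{FH97}.

\section{Problem Formulation}
Hyperedges are nonempty, $E\ne\emptyset$, and $w(S)=\sum_{v\in S}w(v)$. Logarithms written $\log$ are binary. The \MWHVC\ problem is the following.

\medskip
\begin{tabular}{ll}
\textbf{Input:} & A hypergraph $G=(V,E)$ and positive integer weights $w(v)$.\\
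\textbf{Output:} & A set $C\subseteq V$ that intersects every $e\in E$.\\
\textbf{Objective:} & Make $w(C)$ as small as possible.
\end{tabular}
\medskip

A set cover instance is put in this form by taking a vertex for each set and, for each element, the hyperedge of the sets that contain it.

A \emph{fractional cover} is a vector $x\ge0$ on $V$ with $x(e):=\sum_{v\in e}x(v)\ge1$ for all $e$. Its value is $w^{\top}x$, and $\opt$ is the least value. An \emph{edge packing} is a vector $\delta\ge0$ on $E$ with $\sum_{e\ni v}\delta(e)\le w(v)$ for all $v$. We write $|\delta|$ for the sum of the entries of a vector. By weak duality, every edge packing has $|\delta|\le\opt$.

\section{Logspace $(f+\eps)$-Approximation Algorithm for MWHVC}\label{sec:alg}
\subsection{Input}
The input consists of $G$, $w$ and $\eps$ as in Theorem~\ref{thm:main}. We discard isolated vertices and assume that $1/\eps$ is an integer.

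\subsection{Output}
The algorithm lists the vertices of $C$ and the values $\delta(e)$. These values are fractions with a common denominator of $O(\log N)$ bits.

\subsection{Communication Network}
We describe the algorithm in a distributed model, which is simulated in Section~\ref{sec:space}. A \emph{network} is a symmetric matrix $A\in\{0,\dots,N\}^{U\times U}$ with $|U|\le N$ and no zero row. In round $t$, node $u\in U$ has a state $z_t(u)=(\xi_t(u),\zeta_t(u))\in\mathbb{R}^2$. It broadcasts its \emph{rate} $p_t(u)$ and hears $q_t(u)$, where
\[
p_t(u)=\exp(\xi_t(u)),\qquad q_t(u)=\sum_{v}A_{uv}\,p_t(v),\qquad \lambda_t(u)=\ln q_t(u).
\]
The coordinate $\zeta$ is private memory. Let $K_0$ be a sufficiently large absolute constant.

\begin{definition}\label{def:rate}
Let $T\ge1$, and let $K\ge\max\{T,\log N,K_0\}$ be a power of $4$. A \emph{$(T,K)$-rate algorithm} consists of rules $\phi_{u,t}:\mathbb{R}^3\to[-\ln K,\ln K]^2$ that are $K$-Lipschitz in the maximum norm. On fixed-point arguments of $O(\log K)$ bits, the rules must be computable from the input to within $K^{-10}$ in space $O(\log N+\log K)$.

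An \emph{execution} is any sequence $z_0,\dots,z_T$ with $z_0=0$ and
\begin{equation}\label{eq:exec}
\bigl\|z_{t+1}(u)-z_t(u)-\phi_{u,t}(z_t(u),\lambda_t(u))\bigr\|_\infty\le 1/K\qquad\text{for all $u$ and $t<T$.}
\end{equation}
\end{definition}

The noise in~\eqref{eq:exec} is adversarial, and an execution need not stay close to the noiseless one. For \MWHVC\ we take $U=V\cup E$, with $A_{ev}=A_{ve}=1$ if $v\in e$ and all other entries zero.

\subsection{Parameters and Variables}
\begin{itemize}
\item The multiplier $\alpha\ge4$ is an integer of order $(\log N)^{\gamma/4}$. Set $\theta=1/(8\alpha^2)$ and $B=2+8/\eps$.
\item The number of rounds is $T=4\lceil\log_\alpha N\rceil+4fB/\theta+13$, and $K$ is the least value allowed by Definition~\ref{def:rate}.
\item The deal of a hyperedge is $\deal_t(e)=\theta\,p_t(e)/N$.
\item A vertex uses $\xi$ to signal an objection, and $\zeta$ to record its total load so far.
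\end{itemize}

\subsection{Notation}
\begin{itemize}
\item $[a]=\min\{1,\max\{0,a\}\}$.
\item The \emph{load} of $v$ is $\ell_t(v)=\sum_{e\ni v}\deal_t(e)/w(v)=\theta q_t(v)/(Nw(v))$. Its total load is $c_t(v)=\sum_{i<t}\ell_i(v)$.
\item The \emph{objection} of $v$ is $g_t(v)=\max\{[\ell_t(v)/\theta-1],\ [\zeta_t(v)-B]\}$.
\end{itemize}

\subsection{Algorithm \textsc{Cover}}
\begin{enumerate}
\item\label{step:run} Compute an execution of the following rate algorithm. In each round $t$, simultaneously:
\begin{enumerate}
\item every vertex $v$ adds $\min\{\ell_t(v),1\}$ to $\zeta(v)$, and adds $g_t(v)-\xi_t(v)$, truncated to $[-2,2]$, to $\xi(v)$;
\item every hyperedge $e$ adds $\bigl(1-2\,[\,q_t(e)-|e|-\tfrac14\,]\bigr)\ln\alpha$ to $\xi(e)$, and $0$ to $\zeta(e)$.
\end{enumerate}
\item\label{step:pack} Output nonnegative values $\delta(e)$ that approximate $\frac1{B+6}\sum_{t<T}\deal_t(e)$ from below, with error at most $\frac{1}{N(B+6)}$.
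\item\label{step:cover} Output $C=\bigl\{v:\sum_{e\ni v}\delta(e)\ge\frac{B-2}{B+6}\,w(v)\bigr\}$.
\end{enumerate}

As functions of $(\xi,\zeta,\lambda)$, the vertex rule is $3$-Lipschitz and the hyperedge rule is $2(f+2)\ln\alpha$-Lipschitz. Both are built from elementary functions. Since $K\ge T\ge32f\alpha^2$, they satisfy Definition~\ref{def:rate}.

\section{Algorithm Analysis}
\subsection{Approximation Ratio}
Fix any execution.

\begin{claim}\label{cl:step}
A deal changes by a factor between $1/(2\alpha)$ and $2\alpha$ in each round. For $t\le T-2$:
\begin{enumerate}
\item[(a)] if $g_t(v)=0$ for all $v\in e$, then $\deal_{t+2}(e)\ge(\alpha/2)\deal_{t+1}(e)$;
\item[(b)] if $g_t(v)=1$ for some $v\in e$, then $\deal_{t+2}(e)\le\deal_{t+1}(e)/2$.
\end{enumerate}
\end{claim}
\begin{proof}
Noise changes a deal by a factor of at most $\exp(1/K)\le2$, which gives the first statement. By induction the truncation to $[-2,2]$ never acts, and $|\xi_{t+1}(v)-g_t(v)|\le1/K$. We have $q_{t+1}(e)-|e|=\sum_{v\in e}(\exp(\xi_{t+1}(v))-1)$. In case (a) this is at most $2f/K\le1/4$, so the rule multiplies the deal by $\alpha$. In case (b) it is at least $\exp(1-1/K)-1-f/K\ge5/4$, so the rule divides the deal by $\alpha\ge4$.
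\end{proof}

\begin{claim}\label{cl:load}
Every vertex satisfies $\ell_t(v)\le1$ and $|\zeta_t(v)-c_t(v)|\le1$ for all $t\le T$. Moreover, $c_T(v)\le B+6$.
\end{claim}
\begin{proof}
We have $\ell_0\le\theta$ and $\ell_1\le2\alpha\theta\le1$. If $\ell_t\le2\theta$, then $\ell_{t+2}\le8\alpha^2\theta=1$. Otherwise $g_t=1$ and $\ell_{t+2}\le\ell_{t+1}/2$. Hence all loads are at most $1$, and so $|\zeta_t-c_t|\le t/K\le1$.

Suppose that $t$ is the first round with $c_t\ge B+2$. Then $c_t\le B+3$, and $g_i=1$ for all $i\ge t$. By Claim~\ref{cl:step}(b), the loads from round $t$ on sum to at most $\ell_t+2\ell_{t+1}\le3$.
\end{proof}

\begin{claim}\label{cl:tight}
Every hyperedge contains a vertex $v$ with $c_T(v)\ge B-1$.
\end{claim}
\begin{proof}
Suppose that $e$ does not. For $v\in e$ we then have $\zeta_t(v)<B$ throughout, so $g_t(v)>0$ implies $\ell_t(v)>\theta$. This happens for at most $B/\theta$ values of $t<T$. By Claim~\ref{cl:step}, all but $1+fB/\theta$ rounds multiply the deal of $e$ by at least $\alpha/2\ge\alpha^{1/2}$, and the others multiply it by at least $\alpha^{-3/2}$. On the other hand, $\deal_T(e)\le N$ because loads are at most $1$. Thus
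\[
\alpha^{T/2-2(1+fB/\theta)}\le\frac{\deal_T(e)}{\deal_0(e)}\le\frac{N^2}{\theta}\le\alpha^4N^2 .
\]
This gives $T\le4\log_\alpha N+4fB/\theta+12$, contrary to the choice of $T$.
\end{proof}

\begin{corollary}\label{cor:ratio}
$C$ is a cover, $\delta$ is an edge packing, and $w(C)\le(1+\eps)f|\delta|$.
\end{corollary}
\begin{proof}
By Step~\ref{step:pack}, the quantity $(B+6)\sum_{e\ni v}\delta(e)/w(v)$ lies between $c_T(v)-1$ and $c_T(v)$. So $\delta$ is a packing by Claim~\ref{cl:load}, and $C$ is a cover by Claim~\ref{cl:tight}. Finally,
$w(C)\le\frac{B+6}{B-2}\sum_{v\in C}\sum_{e\ni v}\delta(e)\le(1+\eps)f|\delta|$.
\end{proof}

\subsection{Space Analysis}\label{sec:space}
This section proves the following theorem, which applies to every network.

\begin{theorem}\label{thm:sim}
Given a network and a $(T,K)$-rate algorithm, one of its executions can be output in deterministic space $O(\log N+T\log K)$.
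\end{theorem}

We first show how to evaluate programs that contain approximate averages. We then compile a rate algorithm into such a program, using $O(1)$ instructions per round.

\subsubsection{Table Programs}
Let $\Omega\subseteq\{0,1\}^b$ be a set of \emph{points}, partitioned into \emph{blocks} whose sizes are perfect squares. A \emph{table} is a function $\Omega\to\{-Q,\dots,Q\}\cup\{\bot\}$. In sums and averages, $\bot$ counts as $0$. Fix a threshold $M\le Q$.

A partial map $\nxt:\Omega\times\{-Q,\dots,Q\}\to\Omega$ and a table $R$, called the \emph{selector}, define pointers. The \emph{target} of $\omega$ is $\nxt(\omega,R(\omega))$, if this is defined. A point is \emph{crowded} if it is the target of more than $M$ points.

\begin{definition}
A \emph{table program} is a list of instructions. Each creates a table $Y$ from earlier tables in one of four ways.
\begin{description}
\item[Local.] $Y(\omega)$ is a given function of $\omega$ and of the values at $\omega$ of a bounded number of earlier tables.
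\item[Fetch.] Given $\nxt$, $R$ and $X$, the value $Y(\omega)$ is the value of $X$ at the target of $\omega$. It is $\bot$ if the target is undefined or crowded.
\item[Collect.] Given $\nxt$, $R$ and $X$, the value $Y(\omega)$ is the sum of $X$ over the points with target $\omega$, truncated to $[-Q,Q]$. It is $0$ if $\omega$ is crowded.
\item[Average.] Given $X$, the value $Y(\omega)$ is any integer in $[-Q,Q]$ within $1$ of the mean of $X$ over the block of $\omega$.
\end{description}
An \emph{outcome} is a list of tables that obeys all the instructions.
\end{definition}

Different points of a block may receive different answers from Average. We assume that the instruction list, membership in $\Omega$, the partition, the local functions and the maps $\nxt$ are computable from the input in space $O(b+\log Q)$.

\begin{lemma}\label{lem:eval}
A table program with $m$ instructions and $Q\ge\max\{m,b,100\}$ has an outcome all of whose entries are computed by one deterministic algorithm in space $O(b+m\log Q)$.
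\end{lemma}

We use the expanders of Gabber and Galil~\cite{GG81}; see~\cite[Theorem 8.2]{HLW06}. For every $k$, consider the eight permutations of $\mathbb{Z}_k^2$ that send $(x,y)$ to $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$. They define a symmetric random walk whose nontrivial eigenvalues have absolute value at most $5\sqrt2/8<1$.

Place this walk on every block, numbering its points in lexicographic order. Let $W$ be the operator on $\mathbb{R}^\Omega$ that averages over walks of length $\kappa=O(\log Q)$, where $(5\sqrt2/8)^\kappa\le1/Q$. Let $\Pi$ replace a function by its block means. Then $\|W^i-\Pi\|\le Q^{-i}$ for all $i\ge0$. Norms in this subsection are Euclidean, with respect to the counting measure on $\Omega$.

\paragraph{Versions.}
Let $J=8m+\lceil b/\log Q\rceil\le9Q$. We define versions $Y_0,\dots,Y_J$ of every table $Y$. For Local, Fetch and Collect, $Y_j$ is the result of applying the instruction to version $j$ of its arguments. For an Average with argument $X$, put $X_{-1}=0$ and
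\[
Z_j=\sum_{i=0}^{j}W^{\,j-i}(X_i-X_{i-1}).
\]
Obtain $\hat Z_j$ by rounding each term down to a multiple of $1/(16J(J+1))$ and truncating the sum to $[-Q,Q]$. The total rounding error is at most $1/(16J)$. Now set
\[
Y_j(\omega)=\begin{cases}
Y_{j-1}(\omega)&\text{if $j\ge1$ and }|Y_{j-1}(\omega)-\hat Z_j(\omega)|\le\frac12+\frac{j}{4J},\\[2pt]
\lfloor \hat Z_j(\omega)+\frac12\rfloor&\text{otherwise.}
\end{cases}
\]
In both cases,
\begin{equation}\label{eq:lazy}
|Y_j(\omega)-\hat Z_j(\omega)|\le\tfrac12+\tfrac{j}{4J}.
\end{equation}

\begin{claim}\label{cl:stable}
If $Y$ is the $g$-th table and $1\le j\le J$, then $Y_j$ and $Y_{j-1}$ differ in at most $2^bQ^{8g-j}$ points. Moreover, the versions numbered $J$ form an outcome.
\end{claim}
\begin{proof}
We use induction on $g$. Put $d_j=2^bQ^{8(g-1)-j}$. Each argument of the instruction changes in at most $d_j$ points between versions $j-1$ and $j$, and $d_0\ge|\Omega|$. We must bound the number of changes of $Y$ by $Q^8d_j$.

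A Local instruction has at most $m\le Q$ arguments, hence at most $Qd_j$ changes. For Collect, at most $2d_j$ points change their value of $R$ or $X$, and each affects at most two targets.

For Fetch, call a point \emph{affected} if its $X$-value changes or the set of points that target it changes. There are at most $3d_j$ affected points. If $Y(\omega)$ changes and $R(\omega)$ does not, then the target of $\omega$ is affected and is uncrowded in at least one of the two versions. Hence there are at most $(1+3M)d_j$ changes.

For Average, $\|X_i-X_{i-1}\|\le2Q\sqrt{d_i}$ for all $i\ge0$. Since $d_i=Q^{j-i}d_j$,
\begin{equation}\label{eq:multi}
\|Z_j-\Pi X_j\|\le\sum_{i=0}^jQ^{-(j-i)}\cdot2Q\sqrt{d_i}\le4Q\sqrt{d_j}.
\end{equation}
Applying this for $j$ and $j-1$, and using $\|\Pi X_j-\Pi X_{j-1}\|\le2Q\sqrt{d_j}$, we get
\[
\|Z_j-Z_{j-1}\|\le6Q\sqrt{d_j}+4Q\sqrt{Qd_j}\le5Q\sqrt{Qd_j}.
\]
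Suppose that $Y_j(\omega)\ne Y_{j-1}(\omega)$. The definition of $Y_j$ and~\eqref{eq:lazy} for $j-1$ give $|\hat Z_j(\omega)-\hat Z_{j-1}(\omega)|>1/(4J)$. Truncation does not increase distances, so $|Z_j(\omega)-Z_{j-1}(\omega)|>1/(8J)$. The number of such points is at most $(8J)^2\cdot25Q^3d_j\le Q^8d_j$. This completes the induction.

For the second statement, only Average needs checking. By the choice of $J$ we have $d_J\le Q^{-8}$, so~\eqref{eq:multi} gives $|Z_J-\Pi X_J|\le4Q^{-3}$ at every point. Block means lie in $[-Q,Q]$. With~\eqref{eq:lazy}, it follows that $|Y_J-\Pi X_J|\le\frac34+\frac1{16}+4Q^{-3}<1$ everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
It remains to compute the versions. We use one $b$-bit register, a scratch area of $O(b+\log Q)$ bits whose contents are never needed across a recursive call, and a stack. A call $(g,j)$ starts with a point $\omega$ in the register. It returns version $j$ of the $g$-th table at $\omega$, and leaves $\omega$ in the register.

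\emph{Local.} Evaluate the arguments one after another and apply the function.

\emph{Collect.} For a point $\omega'$, consider the lexicographically ordered list of all pairs $(\omega,r)$ with $\nxt(\omega,r)=\omega'$. We hold a pair by keeping $\omega$ in the register and $r$ on the stack. From any pair, exhaustive search in the scratch area recovers $\omega'$ and the adjacent pairs of the list. So the list can be traversed in both directions without a counter. Call a pair \emph{confirmed} if $R_j(\omega)=r$, which one recursive call decides. To evaluate Collect at $\omega'$, traverse its list, count the confirmed pairs and add up their $X_j$-values. Stop early if the count exceeds $M$. Then move back to $\omega'$.

\emph{Fetch.} Compute $r=R_j(\omega)$, and return $\bot$ if there is no target. Otherwise walk backwards from the confirmed pair $(\omega,r)$, counting the confirmed pairs that precede it. If $M$ are found, the target is crowded. In that case walk forward by $M$ confirmed pairs, which restores $\omega$, and return $\bot$. If the start of the list is reached first, we know the position $k\le M$ of $(\omega,r)$ among the confirmed pairs. Store $k$, move to the target, test whether it is crowded, and evaluate $X_j$ there. Then move to the $k$-th confirmed pair.

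These three procedures keep $O(\log Q)$ bits on the stack during calls $(g',j)$ with $g'<g$.

\emph{Average.} For each $i\le j$, enumerate the $8^{\kappa(j-i)}$ sequences of expander permutations. For each sequence, apply it to the register, evaluate $X_i-X_{i-1}$, add the result to an exact sum, and undo the sequence. The sequence and the sum take $O((j-i+1)\log Q)$ bits, and the calls are $(g',i)$ and $(g',i-1)$ with $g'<g$. The rounded terms are accumulated in $O(\log Q)$ bits. If $j\ge1$, a final call $(g,j-1)$ supplies $Y_{j-1}(\omega)$.

In all cases, a call that lowers $g+j$ by $k\ge1$ is made while the caller keeps $O(k\log Q)$ bits. The stack therefore holds $O((m+J)\log Q)=O(b+m\log Q)$ bits.
\end{proof}

\subsubsection{From Rate Algorithms to Table Programs}
Fix a $(T,K)$-rate algorithm. Let $\eta=K^{-3}$, $M=K^{10}$ and $Q=K^{30}$. Except in selectors, a table entry $i$ stands for the real number $iK^{-10}$. Local instructions compute real formulas to within $O(K^{-10})$, and return $\bot$ when a needed argument is $\bot$ or the result is out of range. The constants hidden in error terms below are absolute. In particular, they do not grow with $t$, and $K_0$ is large compared with them. The analysis applies to every outcome of the program.

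\paragraph{Points.}
Let $H_0=4T+20$ and $H=2H_0+2\lceil\log_KN\rceil$. Identify $U$ with a subset of the field $\mathbb{F}$ of order $K^H$. We write field elements as strings of $H$ digits of $\log K$ bits each, so that addition is bitwise. Let $\langle a\rangle_r$ denote the first $r$ digits of $a$.

An \emph{object} is a node $u$, or an \emph{arc} $(u,v)$ with $A_{uv}>0$. A point is a triple $(o,a,s)$, where $o$ is an object, $a\in\mathbb{F}$, and $s$ is a string of at most $H$ digits. The \emph{length} of the point is that of $s$. The block $\Bl(o,k)$ consists of the points of $o$ of length $k$. Its size $K^{H+k}$ is a perfect square. Points have $b=O(\log N+T\log K)$ bits. Arithmetic in $\mathbb{F}$, including the search for an irreducible polynomial, takes space $O(b)$.

We use three pointer maps. A \emph{shift} appends or removes up to ten digits at the end of $s$; appended digits are zeros. A \emph{reversal} sends $((u,v),a,s)$ to $((v,u),a,s)$. Both are used with constant selectors, so they create no crowded points. The \emph{hash map} is
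\[
\nxt\bigl(((u,v),a,s),\,r\bigr)=\bigl(u,\ a,\ \langle av\rangle_r\circ s\bigr),
\]
where $\circ$ is concatenation. It is defined when $r\ge0$ and the new length is at most $H$.

\paragraph{The invariant.}
From the outcome we shall define real states $z_t(u)$ and real numbers $\hat\lambda_t(u)$. The quantities $p_t$, $q_t$ and $\lambda_t$ always refer to the states $z_t$. Define the \emph{heights} of the objects in round $t$ by
\[
h(u)=H_0+1+\frac{\xi_t(u)+\hat\lambda_t(u)}{\ln K},\qquad h(u,v)=H_0+\log_K\bigl(A_{uv}\,p_t(u)\,p_t(v)\bigr).
\]
Let $F$ be a real function on the nodes, or on the arcs. A table \emph{holds $F$ with accuracy $\beta$ and width $c$} if, for each such object $o$:
\begin{itemize}
\item at every point of $o$, its value is $\bot$ or is within $\beta$ of $F(o)$; and
\item its value is not $\bot$ at points of $o$ whose length is within $c$ of $h(o)$.
\end{itemize}
The invariant for round $t$ has three parts.
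\begin{enumerate}
\item[(I1)] $z_0=0$, and $z_0,\dots,z_t$ satisfy~\eqref{eq:exec} with $O(K\eta)$ in place of $1/K$.
\item[(I2)] $|\hat\lambda_t(u)-\lambda_t(u)|=O(\eta)$ for all $u$.
\item[(I3)] Tables hold the following \emph{data} with accuracy $2\eta$ and width $4$: the numbers $\xi_t(u),\zeta_t(u),\hat\lambda_t(u)$ at each node $u$, and $\xi_t(u),\xi_t(v),\hat\lambda_t(u)$ at each arc $(u,v)$.
\end{enumerate}
For $t=0$ we take $\hat\lambda_0=\lambda_0$, and Local instructions write the data at all points. Now assume the invariant for a round $t<T$.

By (I1), each rate, and hence each sum $q(u)$, changes by a factor of at most $K^2$ per round. Since $1\le q_0(u)\le N^2$, all heights lie in $[20,H-18]$. Define the \emph{gap} of an arc by $\rho(u,v)=h(u)-h(u,v)$. Then
\begin{equation}\label{eq:gap}
K^{-\rho(u,v)}=\frac{A_{uv}\,p_t(v)}{K\exp(\hat\lambda_t(u))},\qquad\text{so}\qquad\sum_{v:\,A_{uv}>0}K^{-\rho(u,v)}\le\frac2K .
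\end{equation}
In particular, all gaps are at least $1/2$.

A point at which no data are $\bot$ can compute the height of its object to within $O(\eta)\le1/4$. If it belongs to an arc, it can also compute an estimate $\tilde\rho$ of the gap with this accuracy. Call such a point \emph{central} if its length is within $1$ of its estimate of the height. A central point of $o$ has length within $5/4$ of $h(o)$. Conversely, if $k$ is an integer nearest to $h(o)$, then all points of $\Bl(o,k)$ are central.

The next claim makes the points of an object agree on one number. Give each point a \emph{mass} equal to the reciprocal of the size of its block.

\begin{claim}\label{cl:pool}
Let $X$ be a table that is $\bot$ outside the central points and has values of absolute value at most $K^3$. Suppose that, for every node $o$, the points of $o$ with $X\neq\bot$ have total mass at least $1/2$. Let $F(o)$ be the mean of $X$ over these points, weighted by mass. Then $O(1)$ instructions create a table that holds $F$ with accuracy $\eta$ and width $9$. The same is true for arcs.
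\end{claim}
\begin{proof}
Apply Average to $X$ and to the indicator of $X\ne\bot$. Using shifts, each point fetches both results from the five blocks of its object whose lengths are within $2$ of its own. It sums each result over these blocks and divides the first sum by the second. For a central point, the five blocks contain all central points of the object. The two sums are then the numerator and denominator of $F(o)$, each with error at most $5K^{-10}$. The denominator is at least $1/2$, so the quotient has error $O(K^{-7})\le\eta$.

Replace the quotient by $\bot$ at all noncentral points. Finally, each point fetches this table along all shifts by at most ten digits, and keeps the first value that is not $\bot$, if there is one. A point whose length is within $9$ of $h(o)$ reaches a block that is entirely central.
\end{proof}

\begin{claim}\label{cl:crowd}
Use the hash map with a selector whose value at each point of each arc is $\bot$ or is within $2$ of the gap of that arc. Then in every block of every arc, at most an $\eta$ fraction of the points have a crowded target.
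\end{claim}
\begin{proof}
Choose $((u,v),a,s)$ uniformly in the block. Fix one of the at most five integers $r$ within $2$ of $\rho(u,v)$ for which the hash map is defined, and consider the point $(u,a,\langle av\rangle_r\circ s)$. A point that targets it is determined by its arc $(u,v')$ and its selector value $r'$. Here $|r'-\rho(u,v')|\le2$, and $\langle av'\rangle_{r'}$ is a prefix of $\langle av\rangle_r\circ s$. These conditions do not refer to the selector table.

For $v'\ne v$, the element $a(v-v')$ is uniform in $\mathbb{F}$, and $s$ is uniform and independent of $a$. Hence the prefix condition has probability at most $K^{-r'}\le K^{2-\rho(u,v')}$. For $v'=v$ there are at most five choices of $r'$. By~\eqref{eq:gap}, the expected number of pairs $(v',r')$ that meet the conditions is at most $5+10K$. Markov's inequality and a union bound over $r$ bound the fraction by $5(5+10K)/M\le\eta$.
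\end{proof}

\begin{claim}\label{cl:send}
Suppose that a table holds a function $F$ on the nodes, with $|F|\le K^3/2$, accuracy $\eta$ and width $9$. Then $O(1)$ instructions create tables that hold $(u,v)\mapsto F(u)$ and $(u,v)\mapsto F(v)$ with accuracy $2\eta$ and width $9$.
\end{claim}
\begin{proof}
Every central point of an arc $(u,v)$ selects the integer nearest to $\tilde\rho$ and fetches along the hash map. Other points select $\bot$. The length of each target is within $2$ of $h(u)$, so the value there is within $\eta$ of $F(u)$. By Claim~\ref{cl:crowd}, the points that receive a value have mass at least $1-\eta$. Claim~\ref{cl:pool} gives the first table. A reversal gives the second, because $h(u,v)=h(v,u)$.
\end{proof}

\begin{lemma}\label{lem:round}
A further $O(1)$ instructions establish the invariant for round $t+1$.
\end{lemma}
\begin{proof}
Tildes denote the values stored at the point under discussion.

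\emph{New states.} Each central point of a node $u$ computes $\tilde z+\phi_{u,t}(\tilde z,\tilde\lambda)$. By (I2), (I3) and the Lipschitz condition, the result is within $O(K\eta)$ of $z_t(u)+\phi_{u,t}(z_t(u),\lambda_t(u))$. Apply Claim~\ref{cl:pool} to each coordinate, and \emph{define} $z_{t+1}(u)$ to be the resulting weighted mean. This gives (I1). The claims apply because all coordinates of states, and all numbers $\lambda$, have absolute value $O(K\ln K)$. By Claim~\ref{cl:send}, we obtain tables that hold $\xi_{t+1}(u)$ and $\xi_{t+1}(v)$ at each arc $(u,v)$.

\emph{New sums.} Let $\tau(x)=\max\{0,1-|x|\}$, so that $\sum_{r\in\mathbb{Z}}\tau(r-x)=1$ for every real $x$. We perform two Collect instructions along the hash map, one for even and one for odd selector values. Consider a point of an arc $(u,v)$ at which neither the data nor the estimate $\tilde\xi$ of $\xi_{t+1}(v)$ is $\bot$. It selects the integer $r$ of the given parity with $|r-\tilde\rho|<1$, if there is one, and contributes
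\[
\tau(r-\tilde\rho)\,K^r\,A_{uv}\exp(\tilde\xi-\tilde\lambda).
\]
All other points select $\bot$. By~\eqref{eq:gap}, we have $r\ge0$ and the contribution is at most $K^5$. So no sum is truncated. Let $S$ be the sum of the two collected tables.

Consider a block $\Bl(u,k)$ with $|k-h(u)|\le5/4$. A point of $(u,v)$ that selects $r$ has its target in this block exactly when it lies in $\Bl((u,v),k-r)$, which is $K^r$ times smaller. Apart from rounding, the mean of $S$ over $\Bl(u,k)$ is therefore
\[
\sum_{v}\sum_r\ \mathop{\mathrm{mean}}_{\Bl((u,v),\,k-r)}\Bigl(\mathbf{1}\{\text{target not crowded}\}\;\tau(r-\tilde\rho)\,A_{uv}\exp(\tilde\xi-\tilde\lambda)\Bigr).
\]
For each $v$, only the at most three integers $r$ within $5/4$ of $\rho(u,v)$ contribute. For these, $k-r$ is within $5/2$ of $h(u,v)$, so every point of the block has all the required values. At such a point,
\[
\tau(r-\tilde\rho)=\tau(r-\rho(u,v))\pm O(\eta),\qquad \exp(\tilde\xi-\tilde\lambda)=(1\pm O(\eta))\,p_{t+1}(v)\exp(-\hat\lambda_t(u)).
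\]
By Claim~\ref{cl:crowd}, the indicator vanishes on at most an $\eta$ fraction of the block. Summing over $r$ and $v$ shows that the mean of $S$ is
\[
(1\pm O(\eta))\,q_{t+1}(u)\exp(-\hat\lambda_t(u)).
\]
This is at least $K^{-2}/2$. By~\eqref{eq:gap}, rounding the contributions changes it by $O(K^{-8})$, which the relative error absorbs.

Apply Average to $S$. Each central point of $u$ adds its $\tilde\lambda$ to the natural logarithm of the result, and obtains $\lambda_{t+1}(u)\pm O(\eta)$. The number $\hat\lambda_t(u)$ cancels here, so the hidden constant does not depend on the one in (I2). Apply Claim~\ref{cl:pool}, and define $\hat\lambda_{t+1}(u)$ to be the weighted mean. This gives (I2). Pass $\hat\lambda_{t+1}$ to the arcs by Claim~\ref{cl:send}.

\emph{New heights.} All the new data are held with accuracy $2\eta$, and with width $9$ relative to the heights of round $t$. A height changes by at most $5$ in one round. So the width relative to the new heights is at least $4$, which is (I3).
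\end{proof}

\subsubsection{Putting it Together}
\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The program has $m=O(T)$ instructions, and $Q\ge\max\{m,b,100\}$. By Lemma~\ref{lem:eval}, we can read the entries of one fixed outcome in space $O(\log N+T\log K)$. Output the zero state for $t=0$. For each $t\ge1$ and each node $u$, find the first point of $u$ at which no data of round $t$ are $\bot$, and output the state stored there.

The output states are within $2\eta$ of the states $z_t$. Hence the numbers $\lambda$ that they induce are within $2\eta$ of $\lambda_t$. By (I1) and the Lipschitz condition, the output satisfies~\eqref{eq:exec} with error $O(K\eta)\le1/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:ratio} gives the ratio. We have $fB/\theta=O(\alpha^2f/\eps)=O((\log N)^{1-\gamma/2})$. Thus $T=O(\log N/\log\log N)$ and $\log K=O(\log\log N)$. By Theorem~\ref{thm:sim}, Step~\ref{step:run} takes space $O(\log N)$. Steps~\ref{step:pack} and~\ref{step:cover} are arithmetic on numbers of $O(\log N)$ bits. A composition of a constant number of logspace algorithms runs in logarithmic space.
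\end{proof}

\begin{thebibliography}{MRWZ16}

\bibitem[AK09]{AK09}
B.~Awerbuch and R.~Khandekar.
Stateless distributed gradient descent for positive linear programs.
{\em SIAM J. Comput.}, 38(6), 2009.

\bibitem[AO15]{AO15}
Z.~Allen-Zhu and L.~Orecchia.
Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel.
In {\em SODA}, 2015.

\bibitem[BCS17]{BCS17}
R.~Bar-Yehuda, K.~Censor-Hillel, and G.~Schwartzman.
A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds.
{\em J. ACM}, 64(3), 2017.

\bibitem[BEKS18]{BEKS18}
R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman.
Optimal distributed weighted set cover approximation.
arXiv:1808.05809, 2018.

\bibitem[BEKS19]{BEKS19}
R.~Ben-Basat, G.~Even, K.~Kawarabayashi, and G.~Schwartzman.
Optimal distributed covering algorithms.
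arXiv:1902.09377, 2019.

\bibitem[BRS20]{BRS20}
A.~Biswas, V.~Raman, and S.~Saurabh.
Approximation in (poly-) logarithmic space.
In {\em MFCS}, 2020. arXiv:2008.04416.

\bibitem[DKM16]{DKM16}
S.~Datta, R.~Kulkarni, and A.~Mukherjee.
Space-efficient approximation scheme for maximum matching in sparse graphs.
In {\em MFCS}, 2016.

\bibitem[FH97]{FH97}
B.~J. Frey and G.~E. Hinton.
Efficient stochastic source coding and an application to a Bayesian network source model.
{\em The Computer Journal}, 40, 1997.

\bibitem[GG81]{GG81}
O.~Gabber and Z.~Galil.
Explicit constructions of linear-sized superconcentrators.
{\em J. Comput. Syst. Sci.}, 22(3), 1981.

\bibitem[Gil08]{Gil08}
M.~B. Giles.
Multilevel Monte Carlo path simulation.
{\em Operations Research}, 56(3), 2008.

\bibitem[GU19]{GU19}
M.~Ghaffari and J.~Uitto.
Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation.
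In {\em SODA}, 2019.

\bibitem[HLW06]{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications.
{\em Bull. Amer. Math. Soc.}, 43(4), 2006.

\bibitem[KMNT20]{KMNT20}
M.~Kapralov, S.~Mitrovi\'c, A.~Norouzi-Fard, and J.~Tardos.
Space efficient approximation to maximum matching size from uniform edge samples.
In {\em SODA}, 2020.

\bibitem[KMW16]{KMW16}
F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer.
Local computation: Lower and upper bounds.
{\em J. ACM}, 63(2), 2016.

\bibitem[KR08]{KR08}
S.~Khot and O.~Regev.
Vertex cover might be hard to approximate to within $2-\epsilon$.
{\em J. Comput. Syst. Sci.}, 74(3), 2008.

\bibitem[KVY94]{KVY94}
S.~Khuller, U.~Vishkin, and N.~Young.
A primal-dual parallel approximation technique applied to weighted set and vertex covers.
{\em J. Algorithms}, 17(2), 1994.

\bibitem[LN93]{LN93}
M.~Luby and N.~Nisan.
A parallel approximation algorithm for positive linear programming.
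In {\em STOC}, 1993.

\bibitem[Lub86]{Lub86}
M.~Luby.
A simple parallel algorithm for the maximal independent set problem.
{\em SIAM J. Comput.}, 15(4), 1986.

\bibitem[MRWZ16]{MRWZ16}
M.~W. Mahoney, S.~Rao, D.~Wang, and P.~Zhang.
Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time.
In {\em ICALP}, 2016.

\bibitem[Rei08]{Rei08}
O.~Reingold.
Undirected connectivity in log-space.
{\em J. ACM}, 55(4), 2008.

\bibitem[RV05]{RV05}
E.~Rozenman and S.~Vadhan.
Derandomized squaring of graphs.
In {\em RANDOM}, 2005.

\bibitem[Tan07]{Tan07}
T.~Tantau.
Logspace optimization problems and their approximability properties.
{\em Theory Comput. Syst.}, 41(2), 2007.

\bibitem[Vad12]{Vad12}
S.~Vadhan.
Pseudorandomness.
{\em Found. Trends Theor. Comput. Sci.}, 7(1--3), 2012.

\end{thebibliography}

\appendix
\section{The Fractional Problem}
\begin{proof}[Proof of Theorem~\ref{thm:frac}]
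We call Algorithm \textsc{Cover} a constant number of times. Assume that $1/\eps\ge10$ is an integer. For a vector $\delta\ge0$ on $E$, put
\[
\ell(v)=\frac{1}{w(v)}\sum_{e\ni v}\delta(e),\qquad x(v)=\frac{\max\{0,\ell(v)-1\}}{\eps},\qquad\Phi(\delta)=|\delta|-\frac\eps2\sum_vw(v)x(v)^2 .
\]
Then $\partial\Phi/\partial\delta(e)=1-x(e)$. Start from $\delta=0$, let $\nu=\eps^2/(2f)$, and repeat the following step.

Apply Theorem~\ref{thm:main} to the hyperedges with $x(e)<1-\eps$. This gives a cover $C$ of these hyperedges and a packing $\delta'$ supported on them, with $w(C)\le2f|\delta'|$. (If there are none, take $C=\emptyset$ and $\delta'=0$.) Let $\delta''$ be the restriction of $\delta$ to the hyperedges with $x(e)>1+\eps$. Replace $\delta$ by $\delta+\nu(\delta'-\delta'')$.

A vertex with $\ell(v)\ge1+\eps$ has $x(v)\ge1$ and receives nothing from $\delta'$. Any other load grows by at most $\nu$. So $\ell\le1+2\eps$ and $x\le2$ throughout, and $\delta/(1+2\eps)$ is always an edge packing.

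Let $\ell',\ell''$ be the loads of $\delta',\delta''$, and let $\sigma=|\delta'|+|\delta''|$. The penalty of $v$, as a function of $\ell(v)$, has a $(w(v)/\eps)$-Lipschitz derivative. Also $(\ell'-\ell'')^2\le2(\ell'+\ell'')$. Hence the step increases $\Phi$ by at least
\[
\nu\eps\sigma-\frac{\nu^2}{2\eps}\sum_vw(v)\bigl(\ell'(v)-\ell''(v)\bigr)^2\ \ge\ \nu\eps\sigma-\frac{\nu^2f\sigma}{\eps}\ =\ \frac{\nu\eps\sigma}2 .
\]
Since $\Phi(0)=0$ and $\Phi\le|\delta|\le2\,\opt$, one of the first $4f/(\nu\eps^2)$ steps has $\sigma\le\eps\,\opt/f$.

At the start of every step, $x^+=x/(1-\eps)+\mathbf{1}_C$ is a fractional cover. As $x(v)>0$ implies $\ell(v)>1$, we have
$w^{\top}x\le\sum_e\delta(e)x(e)\le(1+\eps)|\delta|+2f|\delta''|$. At the step found above, therefore,
\[
\opt\le w^{\top}x^+\le\frac{(1+\eps)|\delta|+2\eps\,\opt}{1-\eps}.
\]
So the values of $x^+$ and $\delta/(1+2\eps)$ are within a factor $1+O(\eps)$. Output the best pair over all steps and rescale $\eps$. There are $O(1)$ steps, each a logspace computation on fractions with a common denominator of $O(\log N)$ bits.
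\end{proof}

\section{General Packing and Covering Programs}
We prove Theorem~\ref{thm:lp} by a rate algorithm with $O(\log^2N/\log\log N)$ rounds. The update is a truncated multiplicative step of the kind used in~\cite{AK09,AO15}. We take a longer step, and analyze averages over time in place of a monotone potential.

\paragraph{Parameters.}
Delete the zero columns. Index rows by $e$ and columns by $v$, and put $a_{ev}=A_{ev}/(d_ew_v)$. The nonzero $a_{ev}$ lie in $[N^{-2},N]$. After scaling the variables, the programs are $\min\{|x|:ax\ge1\}$ and $\max\{|y|:a^{\top}y\le1\}$ over nonnegative vectors. Their common value satisfies $\opt\ge1/N$.

Let $\eps\le1/10$. Since $N$ is only an upper bound, we may take it to be large in terms of $\eps$. Choose integers $\alpha=\Theta((\log N)^{1/5})$ and $P=\Theta(\log N)$ with $P\ge12\ln N/\eps$. Put
\[
\mu=\frac{\ln\alpha}{P},\qquad D=\frac{64\alpha^2}{\eps}.
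\]
Let $T$ be an integer between $10\ln N/(\mu\eps)$ and twice that, and let $K$ be the least value allowed by Definition~\ref{def:rate}. Then
\[
\alpha\ge4/\eps,\qquad\mu D^2\le\eps,\qquad K\ge\max\{1/(\mu\eps),\,2P+4,\,2\alpha\},
\]
and also $(1+\eps)^P\ge N^6$ and $(1-\eps)^P\le N^{-6}$.

\paragraph{Algorithm.}
The nodes are the rows and the columns, and the link between $e$ and $v$ has weight $A_{ev}$. Let $x_t(v)=w_vN^{-6}p_t(v)$ and $y_t(e)=d_eN^{-6}p_t(e)$. The initial values lie in $[N^{-6},N^{-5}]$. Up to a known factor, column $v$ hears $\ell_t(v)=\sum_ea_{ev}y_t(e)$ and row $e$ hears $r_t(e)=\sum_va_{ev}x_t(v)$. Put
\[
\pi_t(v)=\ell_t(v)^P,\qquad g_t(e)=\max\{1-r_t(e),\,-D\}.
\]
In round $t$, row $e$ adds $\mu g_t(e)$ to $\xi(e)$. Column $v$ adds $\ln(\pi_t(v)/x_t(v))$, truncated to $[-\ln K,\ln K]$, to $\xi(v)$. The coordinate $\zeta$ is not used. These rules are $(P+1)$-Lipschitz and satisfy Definition~\ref{def:rate}. In any execution,
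\begin{equation}\label{eq:y}
y_{t+1}(e)=y_t(e)\exp(\mu g_t(e)\pm\eps\mu).
\end{equation}

\begin{claim}\label{cl:price}
For every column and $t<T$, we have $\pi_t/2\le x_{t+1}\le2\max\{\pi_t,x_t/K\}$ and $x_{t+1}\le2\alpha x_t$.
\end{claim}
\begin{proof}
We show by induction that $\pi_t\le\alpha\exp((P+1)/K)\,x_t$. For $t=0$ we have $\ell_0\le N^{-3}$, so $\pi_0\le x_0$. If the bound holds for $t$, then $\pi_t\le Kx_t$ and the upper truncation does not act. Thus $x_{t+1}=\exp(\pm1/K)\max\{\pi_t,x_t/K\}$, which gives the stated inequalities. Since $g_t\le1$, we have $\pi_{t+1}\le\alpha\exp(P/K)\pi_t$, and the bound holds for $t+1$.
\end{proof}

Let $\bar x$ and $\bar y$ be the averages of $x_t$ and $y_t$ over $0\le t<T$.

\begin{claim}\label{cl:lpfeas}
All loads $\ell_t(v)$ are at most $1+2\eps$. The vectors $\bar y/(1+2\eps)$ and $\bar x/(1-\eps)$ are feasible.
\end{claim}
\begin{proof}
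The loads $\ell_0$ and $\ell_1$ are below $1$. If $\ell_t(v)\le1+\eps$, then $\ell_{t+2}(v)\le(1+\eps)\exp(4\mu)\le1+2\eps$. Otherwise $x_{t+1}(v)\ge N^6/2$. Every row with $a_{ev}>0$ then has $r_{t+1}(e)\ge2$, so $\ell_{t+2}(v)\le\ell_{t+1}(v)$. This proves the bound on the loads and the statement about $\bar y$.

It follows that $y_T(e)/y_0(e)\le2N^8$. The total noise in $\xi(e)$ is at most $T/K\le1$. Hence
$\mu\sum_{t<T}(1-r_t(e))\le\mu\sum_{t<T}g_t(e)\le\ln(2N^8)+1\le\eps\mu T$,
which says that $(a\bar x)_e\ge1-\eps$.
\end{proof}

\begin{claim}\label{cl:lpval}
$|\bar x|\le(1+O(\eps))|\bar y|+O(N^{-4})$.
\end{claim}
\begin{proof}
Call row $e$ \emph{heavy} in round $t$ if $r_t(e)>D+1$, and \emph{light} otherwise. The exponent in~\eqref{eq:y} has absolute value at most $2\mu D$, and $(2\mu D)^2\le4\eps\mu$. So $y_{t+1}\le y_t(1+\mu g_t+5\eps\mu)$. Light rows have $g_t=1-r_t$, and heavy rows have $g_t\le1$. Summing over rows and rounds, and using $|y_T|\ge0$, gives
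\begin{equation}\label{eq:light}
\sum_{t<T}\ \sum_{e\text{ light}}y_t(e)r_t(e)\le(1+5\eps)T|\bar y|+|y_0|/\mu .
\end{equation}
Call a pair $(v,t)$ \emph{good} if the light rows contribute at least $1-3\eps$ to $\ell_t(v)$. The left side of~\eqref{eq:light} is at least $1-3\eps$ times the sum of $x_t(v)$ over the good pairs.

For $t\le1$ we have $x_t(v)\le2N^{-5}$. We show that every pair with $t\ge2$ that is not good satisfies
\begin{equation}\label{eq:bad}
x_t(v)\le\eps\,x_{t-1}(v)+2N^{-5}.
\end{equation}
If $\ell_t(v)<1-2\eps$, then $\ell_{t-1}(v)\le\exp(2\mu D)\ell_t(v)\le1-\eps$. So $\pi_{t-1}(v)\le N^{-6}$, and Claim~\ref{cl:price} gives~\eqref{eq:bad}.

Otherwise, the rows that are heavy in round $t$ contribute more than $\eps$ to $\ell_t(v)$. They therefore contribute at least $\eps/2\ge\eps\ell_{t-1}(v)/4$ to $\ell_{t-1}(v)$. By Claim~\ref{cl:price}, each of them has $r_{t-2}\ge D/(4\alpha^2)=16/\eps$, and so $g_{t-2}\le1-16/\eps$. By~\eqref{eq:y}, every row has $y_{t-2}\ge y_{t-1}(1-\mu-\mu g_{t-2})$. Consequently
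\[
\ell_{t-2}(v)\ge\ell_{t-1}(v)\Bigl(1-2\mu+\frac\eps4\cdot\frac{16\mu}\eps\Bigr)\ge\exp(\mu)\,\ell_{t-1}(v).
\]
Thus $\pi_{t-1}(v)\le\pi_{t-2}(v)/\alpha\le2x_{t-1}(v)/\alpha$. Since $\alpha\ge4/\eps$, Claim~\ref{cl:price} again gives~\eqref{eq:bad}.

Summing over all pairs, and using $|y_0|/(\mu T)\le N^{-4}$, we obtain
\[
|\bar x|\le\frac{(1+5\eps)|\bar y|+N^{-4}}{1-3\eps}+\eps|\bar x|+2N^{-4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
We have $T=O(\log^2N/\log\log N)$ and $\log K=O(\log\log N)$. So Theorem~\ref{thm:sim} produces an execution in space $O(\log^2N)$. Output nonnegative approximations of $\bar x/(1-\eps)$ from above and of $\bar y/(1+2\eps)$ from below, with error $N^{-4}$ per entry, and undo the scaling. Both are feasible by Claim~\ref{cl:lpfeas}. Their values are within a factor $1+O(\eps)$ by Claim~\ref{cl:lpval} and $\opt\ge1/N$. Rescaling $\eps$ proves the first statement.

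The second follows by standard rounding of a fractional cover $x\le1$. The set $\{v:x(v)\ge1/f\}$ is a cover of weight at most $f\,w^{\top}x$.

For the logarithmic ratio, identify $V$ with a subset of the field of order $2^k$, where $k=\lceil2\log N\rceil$. A seed $(a,a')$ picks $v$ if $av+a'$, read as an integer, is less than $2^kx(v)$. For a uniform seed these events are pairwise independent, and the expected weight picked is at most $w^{\top}x+1\le2w^{\top}x$. The number of vertices picked in a hyperedge has mean at least $1$ and variance at most its mean. So it is positive with probability at least $1/2$.

Suppose that the nontrivial eigenvalues of a symmetric random walk have absolute value at most $\beta$. By~\cite[Theorem 4.17]{Vad12}, a walk with $j$ vertices and a uniform start stays in a given set of density at most $1/2$ with probability at most $((1+\beta)/2)^j$. Take $j=O(1+\log\Delta)$ seeds along a walk on the Gabber--Galil graph, so that each hyperedge is missed with probability at most $1/\Delta$. Add a lightest vertex of every missed hyperedge. Since $\sum_e\min_{v\in e}w(v)\le\Delta\,w^{\top}x$, the expected weight of the resulting cover is $O(1+\log\Delta)\,w^{\top}x$. A walk is described by $O(\log N)$ bits, so we can try all walks and output the lightest cover.
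\end{proof}

\section{Weights of Arbitrary Length}\label{app:weights}
Let $f$ and $\eps$ be constants, and let the weights be positive integers written in binary. Let $n$ be the least power of $2$ that is at least $\max\{|V|+|E|,1/\eps\}$. Define $k$ by $2^k\le\max_e\min_{v\in e}w(v)<2^{k+1}$. An optimal cover $C^*$ satisfies $2^k\le w(C^*)<n2^{k+1}$.

Remove all vertices of weight at least $n2^{k+1}$ from the hyperedges. This leaves $C^*$ a cover. Put $\rho=2^k/n^2$ and $w'(v)=\lceil w(v)/\rho\rceil\le2n^3$. These operations are comparisons and shifts, so they take logarithmic space. Applied to $w'$, Theorem~\ref{thm:main} returns a cover $C$ with
\[
w(C)\le\rho\,w'(C)\le(1+\eps)f\rho\,w'(C^*)\le(1+\eps)f\bigl(w(C^*)+n\rho\bigr)\le(1+\eps)^2f\,w(C^*).
\]
Rescaling $\eps$ gives ratio $f+\eps$ in space logarithmic in the length of the input.

\end{document}
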